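\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\dd}{\mathrm d}
\newcommand{\de}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\widehat u}
\newcommand{\hq}{\widehat q}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
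\allowdisplaybreaks

\title[A Sharp Volatility Threshold for a Mean-field Limit]{A Sharp Volatility Threshold for the Mean-field Limit\\ of a Game of Optimal Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $N$-firm game behind the mean-field game of optimal investment of Calvia, Federico, Ferrari, and Gozzi. Capacities depreciate at rate $\delta$ and have idiosyncratic volatility $\sigma>0$, profits are discounted at rate $\rho$, and the price is the average capacity raised to the power $-\beta$. Initial capacities are i.i.d., with finite moments of orders $1$ and $1-\beta$. The mean-field equilibrium does not depend on $\sigma$, but we show that its validity as a limit does. Let $\beta_*=1+\rho/(\delta+\sigma^2/2)$. If the horizon is finite, or if $\beta<\beta_*$, Markov Nash equilibria exist for all large $N$, and all closed-loop $\eps_N$-Nash equilibria with $\eps_N\to0$ converge to the mean-field equilibrium. If the horizon is infinite and $\beta\geq\beta_*$, a folk theorem holds at the given discount rate: every bounded deterministic investment path is a limit of exact, history-dependent Nash equilibria with finite payoffs. For infinite horizon and $\beta>\beta_*$, we also give explicit Markov approximate equilibria that converge to zero investment.
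\end{abstract}
\maketitle

\noindent\textbf{AMS 2020:} 49N80; 91A06; 91A15; 91A16; 91B38.

\section{Introduction}\label{sec:intro}

In this paper we determine when the mean-field game of optimal investment of Calvia, Federico, Ferrari, and Gozzi \cite{CFFG} describes a market with many firms. The capacity of each firm follows a geometric Brownian motion with depreciation rate $\delta>0$ and volatility $\sigma>0$, and can be raised at a quadratic cost. Output is sold at the price $q^{-\beta}$, where $q$ is the average capacity, and profits are discounted at rate $\rho>0$. It is proved in \cite{CFFG} that the mean-field game has a unique equilibrium if the horizon $T$ is finite, or if $T=+\infty$ and $\beta<1+\rho/\delta$. This equilibrium is deterministic and does not depend on $\sigma$. The $N$-player game is formulated in \cite[Section~2.1]{CFFG}, where its convergence is expected and its analysis is left open.

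We settle this question for closed-loop strategies: firms observe all past capacities, but not the investment rates of their rivals. The initial capacities are i.i.d., with finite moments of orders $1$ and $1-\beta$. The answer is governed by
\begin{equation}\label{eq:betastar}
\beta_*\coloneqq 1+\frac{\rho}{\delta+\sigma^2/2}<1+\frac\rho\delta .
\end{equation}
If $T<+\infty$ or $\beta<\beta_*$, the game has a Markov Nash equilibrium for all large $N$ (Theorem~\ref{th:existence}), and every sequence of $\eps_N$-Nash equilibria with $\eps_N\to0$ converges to the mean-field equilibrium (Theorem~\ref{th:convergence}). If $T=+\infty$ and $\beta\geq\beta_*$, then for each $N\geq2$ any bounded strategy profile is played in some exact, history-dependent Nash equilibrium with finite payoffs, for as long as we wish and with probability as close to one as we wish (Theorem~\ref{th:folk}). Every bounded deterministic investment path is then a limit of Nash equilibria. If $T=+\infty$ and $\beta>\beta_*$, convergence also fails for approximate equilibria in smooth Markov strategies (Theorem~\ref{th:markov}).

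Thus, for $T=+\infty$ and $1<\beta<1+\rho/\delta$, all Nash equilibria converge to the unique mean-field equilibrium if and only if
\[
\sigma^2<2\Bigl(\frac{\rho}{\beta-1}-\delta\Bigr).
\]
Idiosyncratic noise is usually what prevents collusion among many players, because it hides individual deviations. Here, enough of it makes collusion possible.

The reason is that the limits $N\to\infty$ and $t\to\infty$ do not commute. Without investment, the average capacity of a continuum of firms decays at rate $\delta$. That of $N$ firms eventually decays at rate $\delta+\sigma^2/2$, however large $N$ is, so their revenue grows at rate $(\beta-1)(\delta+\sigma^2/2)$. When this rate is below $\rho$, the average equilibrium payoff is bounded uniformly in $N$. A convexity inequality turns this bound into a bound on the statistical visibility of a deviation, and monotonicity of the price then gives convergence. When the rate is at least $\rho$, arbitrarily large rewards can be promised. The difficulty is to pay each firm exactly what it was promised while preserving incentives, and we do so by alternating periods of investment and of restraint.

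We now describe the closest earlier work. Convergence of closed-loop equilibria on a finite horizon was proved by Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} through the master equation. Lacker \cite{Lacker} proved it by compactness for path-dependent approximate equilibria, assuming bounded data, compact action sets, and nondegenerate additive noise; see \cite{LackerLeFlem} for common noise. Jackson and Tangpi \cite{JT} treat open-loop equilibria under displacement monotonicity, including discounted infinite horizons. These results do not cover the present model, where controls are unbounded, the noise degenerates at zero, and the price is singular. Our convergence proof borrows from \cite{Lacker} the orthogonality of the likelihood ratios of different players' deviations, and from Lasry and Lions \cite{LL} the monotonicity argument. For existence, we use the structure of Nash systems identified by Bensoussan and Frehse \cite{BF} and developed by Xing and \v Zitkovi\'c \cite{XZ}.

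Cardaliaguet and Rainer \cite{CR} showed that convergence can fail for ergodic payoffs, where deviations are eventually detected and delay costs nothing. See also Tangpi and Zhang \cite{TZ} for ergodic games, and Doncel, Gast, and Gaujal \cite{DGG} for finite-state games. With a fixed discount rate and noisy monitoring, the typical conclusion is instead that collusion disappears as the number of players grows \cite{FLP,PRU}.

Our construction of exact equilibria uses promised payoffs as state variables, following Abreu, Pearce, and Stacchetti \cite{APS} and Sannikov \cite{Sannikov}. Alternation between collusive and competitive phases goes back to Green and Porter \cite{GP}. Our Markov construction uses the idea of making an opponent indifferent, which appears for capital accumulation games in Dockner, Long, and Sorger \cite{DLS}. For closed-loop equilibria of a duopoly with irreversible investment, see Steg \cite{Steg}.

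Section~\ref{sec:model} introduces the game. Existence and convergence of equilibria are proved in Sections~\ref{sec:existence} and~\ref{sec:convergence}, and collusive equilibria are constructed in Section~\ref{sec:collusion}. Section~\ref{sec:threshold} combines these results and discusses their economic meaning.

\subsection{Notation}
\begin{itemize}
\item For $x\in(0,\infty)^N$, $\bar x$ and $G(x)$ are the arithmetic and geometric means of the coordinates. If $T=+\infty$, we read $[0,T]$ as $[0,\infty)$.
\item We set $\gamma\coloneqq\beta-1$, $g\coloneqq\delta+\sigma^2/2$, and $\mu_a\coloneqq ag+a^2\sigma^2/2$.
\item For $u\in[0,\infty)^N$, $\cL^u\coloneqq\sum_j[(u^j-\delta x_j)\partial_j+\frac12\sigma^2x_j^2\partial_{jj}]$. Thus $\cL^0x_j^{-a}=\mu_ax_j^{-a}$.
\item $W^{1,2}_p$ is the parabolic Sobolev space. The constant $C$ may change from line to line.
\end{itemize}

\section{The $N$-player model}\label{sec:model}

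Fix $\beta,\delta,\rho,\sigma>0$, $T\in(0,+\infty]$, and $N\geq2$. Let $X=(X^1,\dots,X^N)$ be the coordinate process on $\mathrm C([0,\infty);(0,\infty)^N)$, with its filtration $(\cF_t)$. The following assumption is always in force.

\begin{assumption}\label{hp:xi}
The initial capacities $X^i_0$ are independent copies of a random variable $\xi>0$, whose law does not depend on $N$, and $\E[\xi+\xi^{1-\beta}]<\infty$.
\end{assumption}

A \emph{strategy} is a nonnegative progressively measurable process $u$, vanishing after $T$, such that for each $n$ there is a constant $C_n$ with
\[
u_t\leq C_n(1+|X_t|)\quad\text{whenever } t\leq n \text{ and } \min_j\min_{s\leq t}X^j_s\geq 1/n.
\]
No uniformity in $N$ is required. A strategy is \emph{Markov} if it is a function of $(t,X_t)$. Each profile $\bu=(u^1,\dots,u^N)$ determines a unique law $\bbP^{\bu}$ under which
\begin{equation}\label{eq:SDE}
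\dd X^i_t=(u^i_t-\delta X^i_t)\,\dd t+\sigma X^i_t\,\dd B^i_t,
\end{equation}
where $B$ is an $N$-dimensional $(\cF_t)$-Brownian motion. Indeed, Girsanov's theorem gives a unique solution up to the exit from compact sets. It satisfies
\begin{equation}\label{eq:sol}
X^i_t=Y^i_tX^i_0+\int_0^t\frac{Y^i_t}{Y^i_s}u^i_s\,\dd s,\qquad Y^i_t\coloneqq\de^{\sigma B^i_t-gt}.
\end{equation}
Hence it does not reach zero in finite time, and the growth condition excludes explosion. All these laws are equivalent on each $\cF_t$, and we use common progressively measurable versions of stochastic integrals.

The payoff of firm $i$ is
\[
J^i(\bu)\coloneqq\E^{\bu}\int_0^T\de^{-\rho t}\Bigl\{f^i(X_t)-\frac12(u^i_t)^2\Bigr\}\dd t,\qquad f^i(x)\coloneqq x_i\bar x^{-\beta}.
\]
We set $J^i(\bu)=-\infty$ if the expected cost is infinite; such controls are also excluded in \cite{CFFG}.

\begin{definition}
A profile $\bu$ is an \emph{$\eps$-Nash equilibrium} if, for all $i$, $J^i(\bu)$ is finite and $J^i(v,\bu^{-i})\leq J^i(\bu)+\eps$ for every strategy $v$. If $\eps=0$, it is a \emph{Nash equilibrium}.
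\end{definition}

\subsection{The mean-field limit}
We need the following result.

\begin{proposition}[{\cite[Section~4]{CFFG}}]\label{pr:MFE}
Let $T<+\infty$ or $\beta<1+\rho/\delta$. The system
\begin{equation}\label{eq:MFE}
\hq_t=\de^{-\delta t}\E[\xi]+\int_0^t\de^{-\delta(t-s)}\hu_s\,\dd s,\qquad
\hu_t=\int_t^T\de^{-(\rho+\delta)(s-t)}\hq_s^{\,-\beta}\,\dd s
\end{equation}
has a unique solution with $\hq$ continuous and positive. The function $\hq$ is bounded and bounded away from zero on $[0,T]$, so $\hu$ is bounded.
\end{proposition}

The pair $(\hu,\hq)$ is the mean-field equilibrium.

\begin{definition}\label{def:conv}
Let $v\colon[0,T]\to[0,\infty)$ be bounded and measurable. A sequence of $N$-player profiles $\bu^N$ \emph{converges to $v$} if
\[
\lim_{N\to\infty}\frac1N\sum_{i=1}^N\E^{\bu^N}\int_0^T\de^{-\rho t}|u^{N,i}_t-v_t|^2\,\dd t=0.
\]
\end{definition}

Let $X^{v,i}$ be given by \eqref{eq:sol} with $v$ in place of $u^i$. These processes are i.i.d., and $\E|X^i_t-X^{v,i}_t|\leq\E\int_0^t|u^i_s-v_s|\,\dd s$. Hence convergence to $v$ implies
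\begin{equation}\label{eq:LLN}
\E^{\bu^N}\Bigl|\bar X_t-\de^{-\delta t}\E[\xi]-\int_0^t\de^{-\delta(t-s)}v_s\,\dd s\Bigr|\longrightarrow0,\qquad t\in[0,T].
\end{equation}

\subsection{Two preliminary lemmas}
For $\beta>1$, define
\begin{equation}\label{eq:lambda}
\lambda_N\coloneqq\gamma g+\frac{\gamma^2\sigma^2}{2N},\qquad
M_t\coloneqq\exp\Bigl(-\frac{\gamma\sigma}N\sum_jB^j_t-\frac{\gamma^2\sigma^2}{2N}t\Bigr).
\end{equation}
Then $M$ is a martingale and $\cL^0G^{-\gamma}=\lambda_NG^{-\gamma}$. Let $\beta_N$ be the unique $\beta>1$ at which $\lambda_N=\rho$. The sequence $\beta_N$ increases strictly to $\beta_*$.

\begin{lemma}\label{lem:revenue}
Let $\beta>1$. Under any profile,
\begin{equation}\label{eq:revenue}
\frac1N\sum_jf^j(X_t)=\bar X_t^{-\gamma}\leq G(X_t)^{-\gamma}\leq G(X_0)^{-\gamma}\de^{\lambda_Nt}M_t\leq\frac1N\sum_j(X^j_0Y^j_t)^{-\gamma}.
\end{equation}
In particular, $\E[\bar X_t^{-\gamma}]\leq\E[\xi^{-\gamma}]\de^{\lambda_Nt}$. For fixed $t$, the variables $\bar X_t^{-\gamma}$ are uniformly integrable over all $N$ and all profiles.
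\end{lemma}

\begin{proof}
We have $X^j_t\geq X^j_0Y^j_t$, and $G(X_0)^{-\gamma}\de^{\lambda_Nt}M_t$ is the geometric mean of the i.i.d.\ integrable variables $(X^j_0Y^j_t)^{-\gamma}$. All claims follow from the inequality between arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem:verification}
Let $\bu$ be a profile. Let $W^i\geq0$ be continuous and adapted, with $\E[W^i_0]<\infty$. Suppose that, on $[0,T]$,
\begin{equation}\label{eq:account}
\dd W^i_t=\Bigl(\rho W^i_t-f^i(X_t)+\frac12(u^i_t)^2\Bigr)\dd t+\sum_jP^{ij}_t\bigl(\dd X^j_t-(u^j_t-\delta X^j_t)\,\dd t\bigr),
\end{equation}
where the $P^{ij}$ are progressively measurable with locally bounded paths, and $u^i=(P^{ii})^+$. Then $J^i(v,\bu^{-i})\leq\E[W^i_0]$ for every strategy $v$.
\end{lemma}

\begin{proof}
Under $\bbP^{(v,\bu^{-i})}$, the process $\de^{-\rho t}W^i_t+\int_0^t\de^{-\rho s}\{f^i(X_s)-v_s^2/2\}\,\dd s$ has drift
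\[
\de^{-\rho t}\Bigl[\Bigl(P^{ii}_tv_t-\frac12v_t^2\Bigr)-\Bigl(P^{ii}_tu^i_t-\frac12(u^i_t)^2\Bigr)\Bigr]\leq0 .
\]
We may assume that $v$ has finite cost. Localize, use $W^i\geq0$, and apply monotone convergence separately to revenue and cost.
\end{proof}

\section{Existence of Markov equilibria}\label{sec:existence}

The Nash system has quadratic growth in the gradient, with the structure studied in \cite{BF,XZ}. We include a short proof of the local estimate in the form we need. Let $Q_r\coloneqq[0,r^2]\times\{y\in\R^N:|y|\leq r\}$. We use the linear $W^{1,2}_p$ theory \cite[Chapter~IV]{LSU} and the It\^o--Krylov formula \cite[Section~2.10]{Krylov}.

\begin{lemma}\label{lem:gradient}
Let $w\in W^{1,2}_p(Q_1;\R^N)$ for all $p<\infty$. Suppose that $|w|\leq\Lambda$ and that, for every $i$,
\begin{equation}\label{eq:structure}
\partial_tw^i+\frac{\sigma^2}2\Delta w^i+b\cdot\nabla w^i=F^i,\qquad |b|\leq\Lambda(1+|\nabla w|),\qquad |F^i|\leq\Lambda(1+|\nabla w^i|^2).
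\end{equation}
Then $|\nabla w(0,0)|\leq C(\Lambda,N,\sigma)$.
\end{lemma}

\begin{proof}
Suppose that $|\nabla w_n(0,0)|\to\infty$ along a sequence of such functions. Put $d(t,y)\coloneqq1-\max(\sqrt t,|y|)$. Let $(t_n,y_n)$ maximize $d\,|\nabla w_n|$ on $Q_1$, and let $d_n$ and $m_n$ be the values of $d$ and $|\nabla w_n|$ at that point. Then $d_nm_n\to\infty$, and $|\nabla w_n|\leq2m_n$ on $(t_n,y_n)+Q_{d_n/2}$.

By interior estimates, a subsequence of $w_n(t_n+t/m_n^2,\,y_n+y/m_n)$ converges locally uniformly on $[0,\infty)\times\R^N$, together with its gradient, and locally weakly in $W^{1,2}_p$. The limit $w$ is bounded, $|\nabla w|\leq2$, and $|\nabla w(0,0)|=1$. Taking weak limits of the rescaled coefficients, we see that $w$ solves the equation in \eqref{eq:structure} with $|b|\leq\Lambda|\nabla w|$ and $|F^i|\leq\Lambda|\nabla w^i|^2$.

Let $\zeta$ be a weak solution of $\dd\zeta_t=b(t,\zeta_t)\,\dd t+\sigma\,\dd B_t$, $\zeta_0=0$. For $k=\pm2(\Lambda+1)/\sigma^2$, the bounded process $\de^{kw^i(t,\zeta_t)}$ has drift at least $c|\nabla w^i(t,\zeta_t)|^2$, for some $c>0$. Hence $w^i(t,\zeta_t)$ converges a.s.\ to a limit $w^i_\infty$, and
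\begin{equation}\label{eq:liouville}
\E\bigl[\de^{kw^i_\infty}\bigr]\geq\de^{kw^i(0,0)}+c\,\E\int_0^\infty|\nabla w^i(t,\zeta_t)|^2\,\dd t .
\end{equation}
Summing over $i$ gives $\E\int_0^\infty|b(t,\zeta_t)|^2\,\dd t<\infty$. So the law of $\zeta$ on the whole half-line is absolutely continuous with respect to that of $\sigma B$. The tail $\sigma$-field of Brownian motion is trivial, and therefore $w^i_\infty$ is constant. Since \eqref{eq:liouville} holds for both signs of $k$, its last term must vanish. By continuity $\nabla w(0,0)=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:existence}
Let $N\geq2$, and let $T<+\infty$ or $\beta<\beta_N$. Then there is a Nash equilibrium in Markov strategies.
\end{theorem}

\begin{proof}
\textit{Approximation.} Let $O_n\coloneqq\{x:|\log x|<n\}$, with the logarithm taken coordinatewise, and $T_n\coloneqq T\wedge n$. For a continuous $u\colon[0,T_n]\times\overline{O_n}\to[0,n]^N$, solve the linear equations
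\begin{equation}\label{eq:Nash}
\partial_tV^i+\cL^uV^i-\rho V^i+f^i-\frac12(u^i)^2=0
\end{equation}
with zero terminal and lateral data. By the $W^{1,2}_p$ estimates, the map $u\mapsto(n\wedge(\partial_iV^i)^+)_i$ is continuous and compact. Schauder's theorem gives a fixed point. Extend its $u$ and $V$ by zero after $T_n$, so that \eqref{eq:Nash} holds for all $t\geq0$ with $f^i\ind_{\{t<T_n\}}$ in place of $f^i$.

At the fixed point $u^i\partial_iV^i-(u^i)^2/2\geq0$, so $V^i\geq0$ by the maximum principle. If $\beta>1$, then $f^i\leq NG^{-\gamma}$ and $\cL^uG^{-\gamma}\leq\lambda_NG^{-\gamma}$. Comparison gives, for $t\leq T_n$,
\begin{equation}\label{eq:barrier1}
V^i(t,x)\leq NG(x)^{-\gamma}\int_t^T\de^{(\lambda_N-\rho)(s-t)}\dd s\leq CG(x)^{-\gamma}.
\end{equation}
If $\beta\leq1$, then $f^i\leq N(1+x_i)$. With $C_1=N/\rho$ and $C_2=(N+C_1^2/2)/\rho$, comparison gives
\begin{equation}\label{eq:barrier2}
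V^i(t,x)\leq C_1x_i+C_2 .
\end{equation}

\textit{Passage to the limit.} Fix $r>0$ and $x^*\in[r,\infty)^N$. Use the coordinates $y=\log x$ on the unit ball around $\log x^*$, which lies in the domain for large $n$. Put $w^i\coloneqq V^i/(1+x^*_i)$. On this ball $|w|\leq C_r$ and $u^j\leq C_r|\nabla w^j|$. Thus \eqref{eq:structure} holds with
\[
b^j=\frac{u^j}{x_j}-g,\qquad F^i=\frac{\rho V^i-f^i\ind_{\{t<T_n\}}+(u^i)^2/2}{1+x^*_i},
\]
and with $\Lambda$ independent of $n$ and of $x^*\in[r,\infty)^N$. Lemma~\ref{lem:gradient} bounds $\nabla V$ locally uniformly, and gives $|\partial_iV^i(t,x^*)|\leq C_r$ for all $t$.

Along a subsequence, $V$ and $\nabla V$ converge locally uniformly. The limit is locally in $W^{1,2}_p$ and solves \eqref{eq:Nash} on $[0,T)\times(0,\infty)^N$ with $u^i=(\partial_iV^i)^+$. It satisfies the same bounds, and vanishes at $T$ if $T<+\infty$. In particular, each $u^i$ is a strategy. By the It\^o--Krylov formula, Lemma~\ref{lem:verification} applies to $W^i_t=V^i(t,X_t)$ and $P^{ij}_t=\partial_jV^i(t,X_t)$. It remains to prove that $J^i(\bu)=\E[W^i_0]$.

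\textit{Transversality.} Let $\tau_n$ be the minimum of $T_n$ and the exit time from $O_n$. Under $\bbP^{\bu}$,
\begin{equation}\label{eq:stopped}
\E[W^i_0]=\E\int_0^{\tau_n}\de^{-\rho t}\Bigl\{f^i(X_t)-\frac12(u^i_t)^2\Bigr\}\dd t+\E\bigl[\de^{-\rho\tau_n}W^i_{\tau_n}\bigr].
\end{equation}
Let $\beta>1$. By \eqref{eq:revenue} and \eqref{eq:barrier1}, expected revenue is finite and $\de^{-\rho t}W^i_t\leq CG(X_0)^{-\gamma}\de^{(\lambda_N-\rho)t}M_t$. This bound has an integrable supremum over $[0,T]$, and it tends to zero if $T=+\infty$. If $T<+\infty$, then $\tau_n=T$ eventually and $W^i_T=0$. In both cases the last term of \eqref{eq:stopped} tends to zero.

Let $\beta\leq1$. By \eqref{eq:stopped}, \eqref{eq:barrier2}, and It\^o's formula for $\de^{-\rho t}X^i_t$,
\[
\E\int_0^{\tau_n}\de^{-\rho t}(u^i_t)^2\,\dd t\leq C+C\,\E\int_0^{\tau_n}\de^{-\rho t}u^i_t\,\dd t .
\]
Hence the cost is finite, and so are $\E\int_0^\infty\de^{-\rho t}X^i_t\,\dd t$ and the expected revenue. By \eqref{eq:sol},
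\[
\de^{-\rho\tau_n}X^i_{\tau_n}\leq(\rho+\delta)\,\E\Bigl[\int_{\tau_n}^\infty\de^{-\rho t}X^i_t\,\dd t\Bigm|\cF_{\tau_n}\Bigr].
\]
These variables are uniformly integrable, and tend to zero in $L^1$ if $T=+\infty$. Again the last term of \eqref{eq:stopped} tends to zero.
\end{proof}

\section{Convergence to the mean-field equilibrium}\label{sec:convergence}

In this section $T<+\infty$ or $\beta<\beta_*$, so Proposition~\ref{pr:MFE} applies. Let $\bu=\bu^N$ be $\eps_N$-Nash equilibria with $\eps_N\to0$. We omit the index $N$ where possible, and constants do not depend on $N$.

Write $\bbP\coloneqq\bbP^{\bu}$, and let $\bbP^i\coloneqq\bbP^{(\hu,\bu^{-i})}$ be the law after firm $i$ deviates to $\hu$. Its density with respect to $\bbP$ on $\cF_t$ is the martingale $L^i$ given by
\[
\dd L^i_t=L^i_t\psi^i_t\,\dd B^i_t,\qquad L^i_0=1,\qquad\psi^i_t\coloneqq\frac{\hu_t-u^i_t}{\sigma X^i_t},
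\]
where $B$ is the Brownian motion under $\bbP$. The loss from this deviation,
\[
r_i\coloneqq J^i(\bu)-J^i(\hu,\bu^{-i}),
\]
is finite and at least $-\eps_N$. Under $\bbP^i$, the process $X^i$ has the law of the mean-field equilibrium state, which does not depend on $i$ or $N$. In particular,
\[
A_t\coloneqq\frac1N\sum_iL^i_tX^i_t\qquad\text{satisfies}\qquad\E[A_t]=\hq_t .
\]

\begin{lemma}\label{lem:monotone}
Let $D_N\coloneqq\frac1{2N}\sum_i\E\int_0^T\de^{-\rho t}(u^i_t-\hu_t)^2\,\dd t$ and $\Delta_t\coloneqq(A_t-\bar X_t)(\bar X_t^{-\beta}-\hq_t^{\,-\beta})$. Then
\begin{equation}\label{eq:LL}
D_N+\frac1N\sum_ir_i\leq\int_0^T\de^{-\rho t}\,\E[\Delta_t^-]\,\dd t,
\end{equation}
and
\begin{equation}\label{eq:Delta}
\Delta_t^-\leq\bar X_t^{1-\beta}\ind_{\{\bar X_t<\hq_t\}}+\hq_t^{\,-\beta}|A_t-\hq_t|,\qquad
\Delta_t^-\leq|A_t-\hq_t|\,|A_t^{-\beta}-\hq_t^{\,-\beta}|.
\end{equation}
For large $N$, the integrand in \eqref{eq:LL} is bounded by a fixed integrable function of $t$. In particular, $\frac1N\sum_ir_i\leq C$.
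\end{lemma}

\begin{proof}
By \eqref{eq:sol}, \eqref{eq:MFE}, and Fubini's theorem,
\[
\E\int_0^T\de^{-\rho t}\hu_t(u^i_t-\hu_t)\,\dd t=\E\int_0^T\de^{-\rho t}(X^i_t-\hq_t)\hq_t^{\,-\beta}\,\dd t .
\]
Use this identity, the relation $\frac12(u^2-\hu^2)=\frac12(u-\hu)^2+\hu(u-\hu)$, and $\E[A_t]=\hq_t$. We obtain
\begin{align*}
-\frac1N\sum_ir_i&=\E\int_0^T\de^{-\rho t}\Bigl\{(A_t-\bar X_t)\bar X_t^{-\beta}+\frac1{2N}\sum_i\bigl((u^i_t)^2-\hu_t^2\bigr)\Bigr\}\dd t\\
&=D_N+\E\int_0^T\de^{-\rho t}\Delta_t\,\dd t,
\end{align*}
which gives \eqref{eq:LL}. The variable $\Delta_t$ is negative only if $\bar X_t$ lies between $A_t$ and $\hq_t$, and this gives \eqref{eq:Delta}.

We have $\E|A_t-\hq_t|\leq2\hq_t$. Thus $\E[\Delta_t^-]\leq C$ if $\beta\leq1$, and $\E[\Delta_t^-]\leq C\de^{\lambda_Nt}$ if $\beta>1$, by Lemma~\ref{lem:revenue}. Finally, $\lambda_N$ decreases to $\gamma g$, which is less than $\rho$ when $T=+\infty$.
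\end{proof}

We want to show that $A_t\to\hq_t$. The martingales $L^i$ are orthogonal, but we have no a priori bound on $\psi^i$ under $\bbP^i$. The next lemma extracts one from the Nash property.

\begin{lemma}\label{lem:mixture}
For every $K>0$ and every $i$,
\[
\frac12\,\E^i\int_0^T\de^{-\rho t}\frac K{K+L^i_t}(u^i_t-\hu_t)^2\,\dd t\leq r_i+(K+1)\eps_N .
\]
\end{lemma}

\begin{proof}
Let $v\coloneqq(Ku^i+L^i\hu)/(K+L^i)$. It lies between $u^i$ and $\hu$, so it is a strategy. Since $(v-u^i)/(\sigma X^i)=L^i\psi^i/(K+L^i)$, the density of $\bbP^{(v,\bu^{-i})}$ with respect to $\bbP$ is $(K+L^i)/(K+1)$. Moreover,
\[
(K+L^i)v^2=K(u^i)^2+L^i\hu^2-\frac{KL^i}{K+L^i}(u^i-\hu)^2 .
\]
Therefore
\[
(K+1)J^i(v,\bu^{-i})=KJ^i(\bu)+J^i(\hu,\bu^{-i})+\frac12\,\E^i\int_0^T\de^{-\rho t}\frac K{K+L^i_t}(u^i_t-\hu_t)^2\,\dd t .
\]
The left side is at most $(K+1)(J^i(\bu)+\eps_N)$.
\end{proof}

\begin{proposition}\label{pr:LLN}
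For each $t\in[0,T]$, $\E|A_t-\hq_t|\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Fix $n,K>1$, and let $\tau^i\coloneqq t\wedge\inf\{s:L^i_s\geq K\text{ or }X^i_s\notin(1/n,n)\}$. By Lemma~\ref{lem:mixture},
\[
h_i\coloneqq\E^i\int_0^{\tau^i}(\psi^i_s)^2\,\dd s\leq\frac{4n^2\de^{\rho t}}{\sigma^2}\bigl(r_i+(K+1)\eps_N\bigr).
\]
Under $\bbP^i$, $\log L^i$ is the sum of a Brownian integral of $\psi^i$ and of $\frac12\int(\psi^i_s)^2\,\dd s$. Hence $\E^i|\log L^i_{\tau^i}|\leq\sqrt{h_i}+h_i/2\leq1+h_i$. By Markov's inequality and Lemma~\ref{lem:monotone},
\begin{equation}\label{eq:tight}
\limsup_{N\to\infty}\frac1N\sum_i\bbP^i(\tau^i<t)\leq p_n+\frac{1+Cn^2\de^{\rho t}}{\log K}.
\end{equation}
Here $p_n$ is the probability that the mean-field equilibrium state does not stay in $(1/n,n)$ during $[0,t]$, so $p_n\to0$.

For $s\leq t$, put
\[
U^i_s\coloneqq L^i_s\,\E^i[X^i_t\mid\cF_s]=L^i_s\bigl(\hq_t+\de^{-\delta(t-s)}(X^i_s-\hq_s)\bigr).
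\]
This is a nonnegative $\bbP$-martingale. By It\^o's formula, it is a stochastic integral with respect to $B^i$ alone. Write
\[
A_t-\hq_t=\Bigl(\frac1N\sum_iU^i_0-\hq_t\Bigr)+\frac1N\sum_i(U^i_{\tau^i}-U^i_0)+\frac1N\sum_i(U^i_t-U^i_{\tau^i}).
\]
The first term tends to zero in $L^1$, since the $U^i_0$ are i.i.d.\ with mean $\hq_t$. The summands of the second are orthogonal, and bounded uniformly in $N$ for fixed $n$ and $K$. So this term is $O(N^{-1/2})$ in $L^2$. For the third, optional stopping gives
\[
\E|U^i_t-U^i_{\tau^i}|\leq\E\bigl[(U^i_t+U^i_{\tau^i})\ind_{\{\tau^i<t\}}\bigr]=2\,\E^i\bigl[X^i_t\ind_{\{\tau^i<t\}}\bigr].
\]
Under $\bbP^i$, $X^i_t$ has a fixed integrable law. We conclude from \eqref{eq:tight} by letting $K\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{theorem}\label{th:convergence}
Let $T<+\infty$ or $\beta<\beta_*$. Every sequence of $\eps_N$-Nash equilibria $\bu^N$ with $\eps_N\to0$ converges to $\hu$. Moreover, $\E^{\bu^N}|\bar X_t-\hq_t|\to0$ for each $t\in[0,T]$, and
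\[
\frac1N\sum_iJ^i(\bu^N)\longrightarrow\int_0^T\de^{-\rho t}\Bigl\{\hq_t^{\,1-\beta}-\frac12\hu_t^2\Bigr\}\dd t .
\]
\end{theorem}

\begin{proof}
Fix $t$. By Proposition~\ref{pr:LLN} and the second bound in \eqref{eq:Delta}, $\Delta_t^-\to0$ in probability. By the first bound, Proposition~\ref{pr:LLN}, and Lemma~\ref{lem:revenue} when $\beta>1$, these variables are uniformly integrable. So $\E[\Delta_t^-]\to0$. Dominated convergence in \eqref{eq:LL}, together with $r_i\geq-\eps_N$, gives $D_N\to0$. The convergence of $\bar X_t$ follows from \eqref{eq:LLN}.

Average costs converge because $D_N\to0$. The average revenue is $\int_0^T\de^{-\rho t}\E[\bar X_t^{1-\beta}]\,\dd t$. It converges by uniform integrability and dominated convergence. For $\beta>1$ we use Lemma~\ref{lem:revenue}. For $\beta\leq1$ we use $\bar X_t^{1-\beta}\leq1+\bar X_t$ and the bound $\E[\bar X_t]\leq C\de^{\rho t/2}$, which follows from \eqref{eq:sol} and the boundedness of average costs.
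\end{proof}

\section{Collusive equilibria}\label{sec:collusion}

In this section $T=+\infty$ and $N\geq2$ is fixed. Constants may depend on $N$.

\subsection{The history-dependent case}
Assume $\beta>\beta_N$, so that $\gamma>0$ and $\kappa\coloneqq\lambda_N-\rho>0$. Each firm will have an account $W^i$, computed from the observed capacities by \eqref{eq:account}, which records the payoff promised to it. By Lemma~\ref{lem:verification}, we must keep the accounts nonnegative and show that the promises are paid in full.

Fix $p\in((\gamma-1)^+,\gamma)$. The account $W^i$ will be kept above the floor
\[
\varphi^i(x)\coloneqq K_0+x_i+\sum_{j\neq i}x_j^{-p}.
\]
Write $\cL^1$ for the generator when all firms invest at rate $1$, and set
\begin{align*}
s^i&\coloneqq\rho\varphi^i-\cL^1\varphi^i-f^i+\frac12\\
&=\rho K_0-\frac12+(\rho+\delta)x_i+\sum_{j\neq i}\bigl[px_j^{-p-1}+(\rho-\mu_p)x_j^{-p}\bigr]-f^i .
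\end{align*}
We have $f^i\leq N^\beta x_j^{-\gamma}$ for every $j$, and $p+1>\gamma$. So we can fix $K_0>0$ such that $s^i\geq1$ everywhere.

We use two regimes. In both, $u^i=(P^{ii})^+$.
\begin{itemize}
\item \emph{Investment:} $u^i=1$ and $P^{ij}=\partial_j\varphi^i(X)$ for all $i,j$. Then \eqref{eq:account} reads
\begin{equation}\label{eq:surplus}
\frac{\dd}{\dd t}\Bigl[\de^{-\rho t}\bigl(W^i_t-\varphi^i(X_t)\bigr)\Bigr]=\de^{-\rho t}s^i(X_t)>0 .
\end{equation}
\item \emph{Restraint:} $u^i=0$ and $P^{ij}=-\gamma W^i/(NX^j)$ for all $i,j$.
\end{itemize}
Restraint ends when some account reaches its floor. Investment ends when $(X,W)$ enters the closed set
\[
\cG\coloneqq\Bigl\{(x,w):\ \ell\coloneqq\log\min_jw_j\geq\ell_0,\quad\log\max_jw_j\leq\ell+\ell^{1/3},\quad\max_j|\log x_j|\leq\ell^{1/3}\Bigr\}.
\]
We take $\ell_0\geq1$ so large that $w_i>\varphi^i(x)$ on $\cG$ for all $i$.

\begin{lemma}\label{lem:invest}
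Run the investment regime from $(x,w)$, where $w_i\geq\varphi^i(x)$ for all $i$. Then the entrance time $\tau$ of $(X,W)$ into $\cG$ is a.s.\ finite, and
\begin{equation}\label{eq:promise}
w_i=\E\Bigl[\int_0^\tau\de^{-\rho t}\Bigl\{f^i(X_t)-\frac12(u^i_t)^2\Bigr\}\dd t+\de^{-\rho\tau}W^i_\tau\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let the regime run forever. For each $a>0$ we have $\cL^1x_j^{-a}\leq C_a-x_j^{-a}$. Hence
\begin{equation}\label{eq:moments}
\sup_{t\geq0}\E\bigl[X^j_t+(X^j_t)^{-a}\bigr]<\infty .
\end{equation}
Consequently $\de^{-\rho t}\varphi^i(X_t)\to0$ in $L^1$, and $\int_0^\infty\de^{-\rho t}(s^i+f^i)(X_t)\,\dd t$ is integrable. By \eqref{eq:surplus}, $\de^{-\rho t}W^i_t$ converges in $L^1$ to a strictly positive limit. Thus $\log W^i_t-\rho t$ and $\log X^j_t$ are tight as $t\to\infty$. It follows that $\bbP((X_t,W_t)\in\cG)\to1$, so $\tau<\infty$ a.s.

By \eqref{eq:account}, the process $\de^{-\rho t}W^i_t+\int_0^t\de^{-\rho s}\{f^i(X_s)-\frac12\}\,\dd s$ is a stochastic integral. It is square integrable on bounded intervals, and we have seen that it converges in $L^1$. It is therefore a uniformly integrable martingale, which gives \eqref{eq:promise}.
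\end{proof}

The next lemma is the key step. During a long period of restraint, market shares drift so far apart that a single firm collects almost all the revenue. Each firm has about the same chance of being that firm.

\begin{lemma}\label{lem:restraint}
If $\ell_0$ is large enough, the following holds. Run the restraint regime from any $(x,w)\in\cG$, and let $\tau$ be the first time at which $W^j=\varphi^j(X)$ for some $j$. Then $\tau$ is a.s.\ finite, \eqref{eq:promise} holds, and
\begin{equation}\label{eq:contraction}
\E\bigl[\de^{-\rho\tau}W^i_\tau\bigr]\leq\Bigl(1-\frac1{2N}\Bigr)w_i\qquad\text{for every } i.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Change of measure.} Let the regime run forever. With $M$ as in \eqref{eq:lambda}, define
\[
\pi^j_t\coloneqq\frac{\de^{-\rho t}f^j(X_t)}{M_t},\qquad\chi^j_t\coloneqq\frac{\de^{-\rho t}\varphi^j(X_t)}{M_t},\qquad I^j_t\coloneqq\int_0^t\pi^j_s\,\dd s .
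\]
Solving the linear equation \eqref{eq:account} gives $\de^{-\rho t}W^j_t=M_t(w_j-I^j_t)$. So $\tau$ is the first time at which $I^j_t+\chi^j_t=w_j$ for some $j$.

Let $\bbQ$ have density $M_t$ on $\cF_t$. Under $\bbQ$, the processes $\widetilde B^j_t\coloneqq B^j_t+\gamma\sigma t/N$ are independent Brownian motions. With $\widetilde g\coloneqq g+\gamma\sigma^2/N$,
\[
X^j_t=x_j\de^{\sigma\widetilde B^j_t-\widetilde gt},\qquad\frac{\de^{-\rho t}}{M_t}=\exp\Bigl((\kappa-\gamma\widetilde g)t+\frac{\gamma\sigma}N\sum_j\widetilde B^j_t\Bigr).
\]
The function $f^j$ is homogeneous of degree $-\gamma$. Setting $\nu\coloneqq(\gamma-p)\widetilde g>0$, we get
\begin{equation}\label{eq:growth}
|\log\pi^j_t-\kappa t|\leq C(\ell^{1/3}+|\widetilde B_t|),\qquad\log\chi^j_t\leq(\kappa-\nu)t+C(\ell^{1/3}+|\widetilde B_t|),
\end{equation}
with $C$ independent of $(x,w)\in\cG$. In particular, $t^{-1}\log\pi^j_t\to\kappa$ under $\bbQ$. Under the original law the limit is $-\rho+\gamma g+\gamma^2\sigma^2/(2N)$, which is also $\kappa$. Thus $\tau$ is a.s.\ finite under both laws, and
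\[
\E\int_0^\tau\de^{-\rho t}f^i(X_t)\,\dd t=\E^{\bbQ}[I^i_\tau],\qquad\E\bigl[\de^{-\rho\tau}W^i_\tau\bigr]=w_i-\E^{\bbQ}[I^i_\tau].
\]
This proves \eqref{eq:promise}. It remains to show that $\E^{\bbQ}[I^i_\tau]\geq w_i/(2N)$.

\textit{The leading firm.} Let $t_\pm\coloneqq\ell/\kappa\pm\ell^{3/4}$. Let $\Gamma_i$ be the event that
\[
\sup_{t\leq t_+}|\widetilde B_t|\leq\ell^{2/3}\qquad\text{and}\qquad\widetilde B^i_t-\widetilde B^j_t\geq\ell^{2/5}\quad\text{for all } j\neq i,\ t\in[t_-,t_+].
\]
Under $\bbQ$, the first condition holds with probability tending to one as $\ell\to\infty$. The coordinates of $\widetilde B_{\ell/\kappa}$ are i.i.d.\ Gaussian with variance $\ell/\kappa$, while the oscillation of $\widetilde B$ on $[t_-,t_+]$ is of order $\ell^{3/8}$. Hence $\bbQ(\Gamma_i)\to1/N$.

On $\Gamma_i$, for large $\ell$, \eqref{eq:growth} gives for all $j$
\begin{gather*}
\sup_{t\leq t_+}\chi^j_t\leq\de^{(\kappa-\nu)^+t_++C\ell^{2/3}}\leq\frac{\de^\ell}8,\qquad
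I^j_{t_-}\leq\kappa^{-1}\de^{\ell-\kappa\ell^{3/4}+C\ell^{2/3}}\leq\frac{\de^\ell}8,\\
I^j_{t_+}\geq\de^{\kappa(t_+-1)-C\ell^{2/3}}>\de^{\ell+\ell^{1/3}}\geq w_j .
\end{gather*}
Since $w_j\geq\de^\ell$, it follows that $t_-<\tau<t_+$. For $j\neq i$ and $t\in[t_-,t_+]$ we have
\[
\pi^j_t/\pi^i_t=X^j_t/X^i_t\leq\de^{2\ell^{1/3}-\sigma\ell^{2/5}}.
\]
As $I^i_\tau\leq w_i\leq\de^{\ell+\ell^{1/3}}$, we obtain, for large $\ell$,
\[
I^j_\tau+\chi^j_\tau\leq\frac{\de^\ell}4+\de^{\ell+3\ell^{1/3}-\sigma\ell^{2/5}}<w_j,\qquad j\neq i .
\]
So on $\Gamma_i$ it is firm $i$ that reaches its floor, and $I^i_\tau=w_i-\chi^i_\tau\geq\frac78w_i$. Therefore $\E^{\bbQ}[I^i_\tau]\geq\frac78w_i\bbQ(\Gamma_i)\geq w_i/(2N)$ if $\ell_0$ is large.
\end{proof}

\begin{theorem}[Folk theorem]\label{th:folk}
Let $T=+\infty$, $N\geq2$, and $\beta>\beta_N$. The last condition holds for every $N$ if $\beta\geq\beta_*$. There is a finite constant $c_N$ with the following property. For every bounded profile $\bv$, every $S\in(0,\infty)$, and every $b\in[0,\infty)^N$, there are a Nash equilibrium $\bu$ and a stopping time $\tau_0\leq S$ such that:
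\begin{enumerate}[label=(\roman*)]
\item $\bu=\bv$ on $[0,\tau_0)$, and all investment rates lie in $\{0,1\}$ afterwards;
\item $J^i(\bu)=c_N+b_i$ for every $i$;
\item for fixed $\bv$ and $S$, $\bbP^{\bu}(\tau_0<S)\to0$ as $\min_ib_i\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Construction.} Fix $\ell_0$ as in Lemma~\ref{lem:restraint}. Let $c_N\coloneqq\E[\varphi^i(X_0)]$, which is finite since $p<\gamma$, and let $W^i_0\coloneqq\varphi^i(X_0)+b_i$. Define $W$ by \eqref{eq:account} with $u^i=P^{ii}=v^i$ and $P^{ij}=0$ for $j\neq i$, up to the time
\[
\tau_0\coloneqq S\wedge\inf\{t:W^j_t=\varphi^j(X_t)\text{ for some } j\}.
\]
For $k\geq0$, use the investment regime from $\tau_{2k}$ until the first time $\tau_{2k+1}\geq\tau_{2k}$ at which $(X,W)\in\cG$. Then use the restraint regime until the next time $\tau_{2k+2}$ at which some account reaches its floor. By \eqref{eq:surplus}, $W^i\geq\varphi^i(X)>0$ throughout.

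The switching times do not accumulate. Indeed, on $[0,\lim_k\tau_k)$ the process $W$ solves a linear stochastic equation whose coefficients are pathwise bounded on bounded time intervals. If $\lim_k\tau_k$ were finite, $(X,W)$ would have a limit at that time. This limit would lie in $\cG$ and have an account at its floor, which is impossible. All these statements hold under every profile, since the laws are equivalent on each $\cF_t$. We have thus defined a bounded profile $\bu$ satisfying (i).

\textit{The promises are paid.} We work under $\bbP^{\bu}$. Up to $\tau_0$, the martingale part of $\de^{-\rho t}W^i_t$ is $\int\de^{-\rho t}\sigma v^i_tX^i_t\,\dd B^i_t$. It is a true martingale by the Burkholder--Davis--Gundy inequality, since $\E[\sup_{t\leq S}X^i_t]<\infty$. To the later phases we apply Lemmas~\ref{lem:invest} and~\ref{lem:restraint}, conditionally on $\cF_{\tau_k}$. All the $\tau_k$ are then a.s.\ finite. With $m_k\coloneqq\E[\de^{-\rho\tau_k}W^i_{\tau_k}]$, we get
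\begin{equation}\label{eq:paid}
\E[W^i_0]=\E\int_0^{\tau_k}\de^{-\rho t}\Bigl\{f^i(X_t)-\frac12(u^i_t)^2\Bigr\}\dd t+m_k .
\end{equation}
By \eqref{eq:promise}, \eqref{eq:contraction}, and $f^i\geq0$,
\[
m_{2k+2}\leq\Bigl(1-\frac1{2N}\Bigr)\Bigl(m_{2k}+\frac12\,\E\int_{\tau_{2k}}^{\tau_{2k+1}}\de^{-\rho t}\,\dd t\Bigr).
\]
The last expectations are summable in $k$, so $m_{2k}\to0$. Hence \eqref{eq:paid} gives $J^i(\bu)=\E[W^i_0]=c_N+b_i$, which is (ii). By Lemma~\ref{lem:verification}, $\bu$ is a Nash equilibrium.

\textit{The initial phase.} The laws $\bbP^{\bu}$ and $\bbP^{\bv}$ agree on $\cF_{\tau_0}$. Continue the initial phase over all of $[0,S]$ under $\bbP^{\bv}$. Then $\de^{-\rho t}(W^i_t-\varphi^i(X_t))-b_i$ is a continuous process that does not depend on $b$. Its minimum on $[0,S]$ is finite, and (iii) follows.
\end{proof}

\begin{remark}\label{rem:sharpN}
The value $\beta_N$ cannot be lowered. If $1<\beta<\beta_N$, Lemma~\ref{lem:revenue} gives $\frac1N\sum_iJ^i(\bu)\leq\E[\xi^{-\gamma}]/(\rho-\lambda_N)$ for every profile, so (ii) fails for large $b$.
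\end{remark}

\subsection{The Markov case}
We now show that, for approximate equilibria, collusion needs no memory. Arrange the firms in a circle, with indices taken modulo $N$. Each firm invests in proportion to the revenue of its predecessor.

\begin{theorem}\label{th:markov}
Let $T=+\infty$, $N\geq2$, and $\beta>\beta_*$. Fix a sufficiently small $\theta>0$. For $k\in(0,1]$, the Markov strategies
\begin{equation}\label{eq:feedback}
u^i(t,x)\coloneqq k\,\de^{-(\rho-\mu_\theta)t}\,x_i^{1+\theta}\,x_{i-1}\,\bar x^{-\beta}
\end{equation}
form an $\eps(k)$-Nash equilibrium, where
\[
\eps(k)\coloneqq\max_i\frac12\,\E^{\bu}\int_0^\infty\de^{-\rho t}(u^i_t)^2\,\dd t\longrightarrow0\qquad\text{as } k\to0 .
\]
\end{theorem}

\begin{proof}
Write $\mu\coloneqq\mu_\theta$ and $c\coloneqq(\rho-\mu)/(\gamma-\theta)$. As $\theta\to0$, we have $\mu\to0$ and $c\to\rho/\gamma<g$. So we may assume that
\begin{equation}\label{eq:theta}
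2\theta\leq\gamma,\qquad8\mu<\rho,\qquad2\mu\beta/\gamma<g-c .
\end{equation}
Since $u^i\leq C\bar x^{1+\theta-\gamma}$, formula \eqref{eq:feedback} defines strategies. Put $\eta\coloneqq k^{1/(\gamma-\theta)}$ and $Z^j_t\coloneqq\de^{ct}X^j_t/\eta$. Under $\bbP^{\bu}$,
\begin{equation}\label{eq:Z}
a^j\coloneqq\frac{u^j}{X^j}=(Z^j)^\theta Z^{j-1}\bar Z^{-\beta},\qquad Z^j_t=Z^j_0\exp\Bigl(\int_0^ta^j_s\,\dd s-(g-c)t+\sigma B^j_t\Bigr).
\end{equation}
Below, constants do not depend on $k$.

\textit{An upper bound on revenue.} Let $R^i_t\coloneqq\de^{-\mu t}(X^{i+1}_t)^{-\theta}/(\theta k)$. Whatever strategy firm $i$ uses,
\begin{equation}\label{eq:R}
\dd R^i_t=-\theta R^i_t\bigl(a^{i+1}_t\,\dd t+\sigma\,\dd B^{i+1}_t\bigr)=-\de^{-\rho t}f^i(X_t)\,\dd t-\theta\sigma R^i_t\,\dd B^{i+1}_t .
\end{equation}
Thus $R^i_t=R^i_0m^{i+1}_t\exp(-\theta\int_0^ta^{i+1}_s\,\dd s)$, where $m^j_t\coloneqq\exp(-\theta\sigma B^j_t-\theta^2\sigma^2t/2)$. In particular, the stochastic integral in \eqref{eq:R} is a martingale. The expected revenue of firm $i$ is therefore $\E[R^i_0]-\lim_{t\to\infty}\E[R^i_t]\leq\E[R^i_0]$. It suffices to show that $\E[R^i_t]\to0$ under $\bbP^{\bu}$, and that $\eps(k)$ is finite and tends to zero. From now on all firms follow $\bu$.

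\textit{A lower bound on capacity.} By \eqref{eq:R} and $R^j\geq0$, we have $\int_0^t\de^{-\rho s}f^j(X_s)(m^{j+1}_s)^{-1}\,\dd s\leq R^j_0$. Averaging over $j$ gives
\[
\int_0^t\de^{-\rho s}\bar X_s^{-\gamma}\,\dd s\leq\frac{\Theta_t}{\theta k},\qquad\Theta_t\coloneqq\max_j\Bigl[(X^j_0)^{-\theta}\sup_{s\leq t}m^j_s\Bigr].
\]
For $t\geq1$, let $\Xi_t\coloneqq\max_j\sup_{s\in[t-1,t]}Y^j_s/Y^j_t$. By \eqref{eq:sol}, $\bar X_s\leq\Xi_t\bar X_t$ for $s\in[t-1,t]$. Since $\eta^\gamma\leq k$ and $\rho-c\gamma\leq\mu$, we deduce
\begin{equation}\label{eq:lower}
\bar Z_t^{-\gamma}\leq\theta^{-1}\de^{\mu t}\,\Xi_t^\gamma\,\Theta_t,\qquad t\geq1 .
\end{equation}
The moments of $\Xi_t$ are finite and do not depend on $t$. Also, $X_0$ is independent of $B$, and Doob's inequality gives $\E[\sup_{s\leq t}(m^j_s)^4]\leq C\de^{12\mu t}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:negative}
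\E\bigl[\bar Z_t^{-2\gamma}\bigr]\leq C\de^{8\mu t}.
\end{equation}
This also holds for $t\leq1$, because $\bar Z_t^2\geq N^{-2}X^1_0Y^1_tX^2_0Y^2_t$.

\textit{The bound on revenue is attained.} Let $\bbQ$ have density $m^{i+1}_t$ with respect to $\bbP^{\bu}$ on $\cF_t$. Then
\[
\E[R^i_t]=\E^{\bbQ}\Bigl[R^i_0\exp\Bigl(-\theta\int_0^ta^{i+1}_s\,\dd s\Bigr)\Bigr],
\]
so we must show that $\int_0^\infty a^{i+1}_s\,\dd s=\infty$, $\bbQ$-a.s. Under $\bbQ$, the process $B^{i+1}$ has drift $-\theta\sigma$ and the other $B^j$ have none. Hence, a.s., $B^j_t\leq o(t)$, $\Xi_t=\de^{o(t)}$, and $\Theta_t\leq\de^{\mu t+o(t)}$. By \eqref{eq:lower},
\begin{equation}\label{eq:aslower}
\bar Z_t\geq\de^{-2\mu t/\gamma+o(t)}.
\end{equation}
Suppose that $a^j$ is integrable on $[0,\infty)$ for some $j$. By \eqref{eq:Z}, $Z^j_t\leq\de^{-(g-c)t+o(t)}$, and so
\[
a^{j+1}_t\leq N^\theta Z^j_t\bar Z_t^{-(\beta-\theta)}\leq\de^{-(g-c-2\mu\beta/\gamma)t+o(t)}.
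\]
By \eqref{eq:theta}, $a^{j+1}$ is integrable too. Going around the circle, we get $\bar Z_t\leq\de^{-(g-c)t+o(t)}$, which contradicts \eqref{eq:aslower}. Thus $\E[R^i_t]\to0$.

\textit{The cost vanishes.} Choose $\alpha\in(0,1)$ with $1-\alpha\leq\gamma-\theta$, and set $\Pi\coloneqq(Z^iZ^{i-1})^\alpha$. Treating $\bar Z\leq1$ and $\bar Z>1$ separately, we find
\[
(Z^ia^i)^2\leq CZ^iZ^{i-1}\bar Z^{-2(\gamma-\theta)}\leq C\bigl(\Pi+\bar Z^{-2\gamma}\bigr).
\]
The drift of $\Pi$ is at most $\alpha\Pi(2c+a^i+a^{i-1})$, and $a^j\leq C\bar Z^{-(\gamma-\theta)}$. When $\bar Z$ exceeds a suitable constant, this drift is at most $2c\Pi$. Otherwise $\Pi$ is bounded, and the drift is at most $2c\Pi+C\bar Z^{-2\gamma}$. By localization and \eqref{eq:negative},
\[
\E[\Pi_t]\leq C\de^{2ct}\bigl(\eta^{-2\alpha}+\de^{8\mu t}\bigr).
\]
Finally, $u^i_t=\eta\de^{-ct}Z^i_ta^i_t$, so
\[
\eps(k)\leq C\eta^2\int_0^\infty\de^{-\rho t}\bigl(\eta^{-2\alpha}+\de^{8\mu t}\bigr)\dd t\leq C\eta^{2-2\alpha}\longrightarrow0 .\qedhere
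\]
\end{proof}

\section{The volatility threshold}\label{sec:threshold}

We can now state the dichotomy for the infinite horizon.

\begin{theorem}\label{th:main}
Let $T=+\infty$, let Assumption~\ref{hp:xi} hold, and let $\beta_*$ be given by \eqref{eq:betastar}.
\begin{enumerate}[label=(\roman*)]
\item If $\beta<\beta_*$, Markov Nash equilibria exist for all large $N$, and every sequence of $\eps_N$-Nash equilibria with $\eps_N\to0$ converges to $\hu$.
\item If $\beta\geq\beta_*$, every bounded measurable $v\colon[0,\infty)\to[0,\infty)$ is the limit of a sequence of exact Nash equilibria, with investment rates bounded uniformly in $N$.
\item If $\beta>\beta_*$, there are Markov $\eps_N$-Nash equilibria with $\eps_N\to0$ that converge to $v\equiv0$.
\end{enumerate}
In particular, in the range $\beta<1+\rho/\delta$ of Proposition~\ref{pr:MFE}, all sequences of Nash equilibria converge to the mean-field equilibrium if and only if $\beta<\beta_*$.
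\end{theorem}

\begin{proof}
Since $\beta_N\uparrow\beta_*$, (i) follows from Theorems~\ref{th:existence} and~\ref{th:convergence}. For (ii), apply Theorem~\ref{th:folk} with $v^i=v$ and $S=N$, and take $b$ so large that $\bbP^{\bu}(\tau_0<N)\leq1/N$. The quantity in Definition~\ref{def:conv} is then at most $\rho^{-1}(1\vee\sup v)^2(N^{-1}+\de^{-\rho N})$. For (iii), apply Theorem~\ref{th:markov} with $k$ so small that $\eps(k)\leq1/N$.
\end{proof}

\begin{remark}
We do not obtain a rate in (i). The payoffs in (ii) and (iii) are finite for each $N$, but we do not bound them uniformly in $N$. We do not know whether convergence can fail for exact Markov equilibria when $\beta\geq\beta_*$.
\end{remark}

\subsection{Economic interpretation}

\textbf{The role of volatility.} When $\beta>1$, an industry raises its revenue by shrinking. Since investment is irreversible, it can shrink only through depreciation and adverse shocks. For finitely many firms, multiplicative shocks add $\sigma^2/2$ to the long-run rate of contraction, an effect that the continuum model averages away. Once contraction can raise revenue as fast as the future is discounted, rents from a distant future can reward any present conduct. This relies on the price being unbounded near zero capacity, a region that the mean-field equilibrium never approaches.

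\smallskip
\textbf{The number of firms.} For $1<\beta<\beta_*$, Theorem~\ref{th:folk} and Remark~\ref{rem:sharpN} identify a critical market size,
\[
N_*\coloneqq\frac{(\beta-1)^2\sigma^2}{2\bigl[\rho-(\beta-1)(\delta+\sigma^2/2)\bigr]}.
\]
The folk theorem holds for $2\leq N<N_*$, while equilibrium payoffs are bounded for $N>N_*$. Consider the values $\beta=2$, $\delta=0.01$, $\rho=0.03$ used in \cite[Section~6]{CFFG}. The critical volatility is $\sigma=0.2$, so the mean-field limit is valid for the volatilities $\sigma\leq0.1$ simulated there. At $\sigma=0.19$ the folk theorem holds for up to nine firms, and for $\sigma\geq0.2$ it holds for every $N\geq2$. The mean-field equilibrium is the same in all these cases.

\end{document}
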